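# Self-Consistent Conformal Prediction: Optimal Conditional Coverage For General Missing Data Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, Fan, Park, Vo and Brunel (2025) obtain coverage conditional on the mask by imputing the calibration set and reweighting it with likelihood ratios. We show that these ratios carry far more information than their theorem uses. Under a regularity condition that allows MCAR, MAR and MNAR mechanisms, the normalized ratios determine the whole law of the incomplete covariates given the response and the always-observed covariates. This yields a prediction set with exact mask-conditional coverage which, for every score and sample size, is closest to the oracle set among all exact rules. Its error does not depend on the imputer. Under MCAR the error is at most $\sqrt{\alpha(1-\alpha)/(n+1)}$ for every mask in every dimension, whereas the earlier sets can remain unbounded until $n$ is exponential in the dimension. A variant has exact coverage given both the mask and the observed values of the incomplete covariates. Finite-sample validity persists when the ratios are known only up to constants, and we bound the coverage error when they are estimated.

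## 1 Introduction

A prediction set should contain the response with a prescribed probability $1-\alpha$ and be small enough to be useful. Conformal prediction (CP) meets the first requirement on average over test points. With missing covariates, this average can hide poor coverage on particular missingness patterns, or masks. Zaffran et al. (2023) therefore introduced mask-conditional validity (MCV), which asks for coverage $1-\alpha$ on each mask.

The main theorem of Fan et al. (2025) establishes MCV for any missingness mechanism. Their method imputes the calibration points, applies the test mask $m$ to them, and corrects the resulting shift with a likelihood ratio $\omega_m$, which the theorem takes as known. The guarantee still averages over the observed covariate values. The correction can also be very costly, because small imputation errors multiply across coordinates.

We address both points through one observation. Reweighting the imputed law gives the law of the incomplete data, and imputing the latter gives back the imputed law. The imputed law is thus a fixed point of a known linear operator. We prove that the fixed point is unique, so that only the distribution of the always-observed variables remains to be calibrated.

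**Contributions.**

- The absolute continuity assumed by Fan et al. always holds (Lemma 1). Under Assumption 2 below, the normalized ratios identify the conditional law of the incomplete covariates (Theorem 1).
- We construct an exactly MCV set, compute its distance to the oracle set, and prove that no exact rule does better (Theorem 2). The gain in sample size over both methods of Fan et al. can be exponential in the dimension (Proposition 2).
- The same theorem strengthens the conditioning from the mask to all incomplete covariates. Validity in this stronger sense needs the ratios only up to constants, as in the original theorem (Theorem 3). Proposition 1 treats estimated ratios.

The price is Assumption 2 and additional computation: each prediction uses the imputation density and the ratios of all masks.

## 2 Background

**Missing data notation.** The covariates $X=(X_1,\dots,X_d)$ and the response $Y$ take values in standard Borel spaces. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. Write $\mathrm{obs}(m)$ and $\mathrm{mis}(m)$ for the observed and missing indices, and $\widetilde X$ for $X$ with its missing entries replaced by NA. Let
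$$\pi_m=P(M=m),\qquad \mathcal M=\{m:\pi_m>0\},\qquad N=|\mathcal M|.$$
MCAR means that $M$ is independent of $(X,Y)$.

An imputer draws a completion $\hat X$ given $(\widetilde X,Y)$ and leaves observed entries unchanged. Let $P_m$ be the law of $(X_{\mathrm{obs}(m)},Y)$ given $M=m$. Let $Q_m$ be the unconditional law of $\hat Z_{\mathrm{obs}(m)}=(\hat X_{\mathrm{obs}(m)},Y)$. Calibration points carry superscripts $1,\dots,n$, and the test point is $(\widetilde X,Y)$. We fix $\alpha\in(0,1)$ and a real-valued score $s$, and put $S=s(\widetilde X,Y)$.

**Assumption 1.** The calibration and test points are i.i.d. The imputer and the score are fixed, for instance by conditioning on a training set, and points are imputed independently.

**Weighted CP after preimputation.** Assume $\omega_m=dP_m/dQ_m$ is known. Put $\omega_m^i=\omega_m(\hat Z^i_{\mathrm{obs}(m)})$, and let $S_m^i$ be the score of the $i$th imputed point after masking by $m$. Theorem 1 of Fan et al. (2025) states that
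$$\hat C^W=\left\{y:\ \frac{\sum_{i\le n}\omega_m^i\mathbf 1\{S^i_m\ge s(\widetilde X,y)\}+\omega_m(X_{\mathrm{obs}(m)},y)}{\sum_{i\le n}\omega_m^i+\omega_m(X_{\mathrm{obs}(m)},y)}>\alpha\right\}$$
satisfies $P(Y\in\hat C^W\mid M=m)\ge1-\alpha$. Their second set, $\hat C^{AR}$, has the same guarantee. It keeps point $i$ with probability $\omega_m^i/K$, where $K\ge\sup\omega_m$, and applies split CP to the kept points.

**Conditional validity.** Without side information, MCV forces uninformative sets on rare masks (Zaffran et al., 2024). So does conditioning on continuous covariates (Vovk, 2012; Lei and Wasserman, 2014). Kong et al. (2025) obtain covariate-conditional coverage asymptotically by kernel smoothing, under restrictions on the mechanism. Fan et al. (2026) dispense with ratios and obtain validity given single mask coordinates or masks seen in calibration, with approximate guarantees on other masks.

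For a generic shift, Pournaderi (2026) and Wang and Goel (2026) give training-conditional guarantees for weighted CP. Li (2026) proves that randomized weighted CP with the inverse-density score is shortest among rules valid for all weighted-exchangeable laws with a given ratio. We can improve on weighted CP because the missing data model is much smaller than that class: the calibration law is itself generated from the test laws $P_m$.

**Relationship to earlier techniques.** Our fixed-point equation resembles that of data augmentation (Tanner and Wong, 1987), but our operator does not preserve mass. Noise-contrastive estimation (Gutmann and Hyvärinen, 2010) recovers a density from its ratio to a known reference, and Ceylan and Gutmann (2018) let the reference depend on the data. Here the references $Q_m$ are unknown and live on different spaces.

Once identification is proved, we calibrate by weighted exchangeability (Tibshirani et al., 2019), as is done under label shift (Podkopaev and Ramdas, 2021) and in randomly localized CP (Hore and Barber, 2025). The route to optimality through completeness and the Neyman–Pearson lemma follows Faulkenberry (1973), Hoff (2023) and Tibshirani et al. (2026).

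## 3 Methodology

### 3.1 Self-consistency of the imputed distribution

**Lemma 1.** For every imputer, every mechanism and every $m\in\mathcal M$, we have $P_m\ll Q_m$ and
$$a_m:=\pi_m\omega_m=P(M=m\mid \hat Z_{\mathrm{obs}(m)}=\cdot\,)\in[0,1].$$

*Proof.* Imputation preserves observed entries, so $\pi_mP_m(D)=P(M=m,\hat Z_{\mathrm{obs}(m)}\in D)\le Q_m(D)$ for every measurable $D$. ∎

The normalized ratio $a_m$ is thus the regression function for classifying $\{M=m\}$ from imputed-then-masked data. We take $a=(a_m)$ as known until Section 3.3.

Let $J=\bigcup_{m\in\mathcal M}\mathrm{mis}(m)$ index the *incomplete* covariates, and assume $J\neq\emptyset$. We call the always-observed part $V=(X_{J^c},Y)$ the *anchor*. If every covariate can be missing, then $V=Y$.

Fix a product $\mu$ of σ-finite measures on the space $\mathcal X_J$ of incomplete covariates. Given a mask $m$, write $x_o$ for the observed coordinates of $x\in\mathcal X_J$ and $\mu_o$ for the corresponding factor of $\mu$. We use the following notation:

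- $\ell_m(x_o\mid v)$ is the density of $P(M=m,X_o\in\cdot\mid V=v)$;
- $k_m(x\mid v)$ is the density with which the imputer draws $x_{\mathrm{mis}(m)}$ given $(x_o,v)$, equal to 1 if nothing is missing;
- $I_m$ integrates out the coordinates in $\mathrm{mis}(m)$.

We often omit $v$. The density of $\hat X_J$ given $V=v$ is $q=\sum_m\ell_mk_m$. Following Fan et al., we set $a_m=0$ where $I_mq=0$. Lemma 1 gives
$$\ell_m=a_m\,I_mq,\qquad\text{and hence}\qquad q=Tq,\quad\text{where } Tf=T^a_vf:=\sum_{m\in\mathcal M}k_m\,a_m\,I_mf. \tag{1}$$
The operator $T$ masks, reweights and imputes. It involves only known quantities.

**Assumption 2.** The densities above exist. There is a known, jointly measurable, positive probability density $\nu(\cdot\mid v)$ on $\mathcal X_J$ such that, for almost every $v$, one of the following holds.

**(B1)** There are $B<\infty$ and masks $m^1,\dots,m^r$ whose missing sets cover $J$, such that $q\le B\nu$ and $\ell_{m^l}k_{m^l}\ge\nu/B$ for $l\le r$. If $r>1$, then $\nu$ is a product density. The constants may depend on $v$.

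**(B2)** The imputer draws from the joint model $\nu$, that is, $k_m=\nu/I_m\nu$, and $\int\ell_m^2/I_m\nu\,d\mu_o<\infty$ for every $m$. Moreover the patterns are *connected*: a function that agrees a.e. on each set $\{\ell_m>0\}$ with a function of the corresponding $x_o$ is a.e. constant on $\{q>0\}$.

Neither condition requires MAR or an accurate imputer. For example, suppose that all of $J$ is missing with positive probability given $V$. Then (B1) holds for any mechanism if that one pattern is imputed with heavy enough tails. Appendix A gives details and shows that the exponent 2 in (B2) is sharp.

**Theorem 1.** Under Assumption 2, for almost every $v$, the density $q(\cdot\mid v)$ is the only probability density fixed by $T$, and
$$\frac{T^t\nu}{\int T^t\nu\,d\mu}\longrightarrow q\quad\text{in }L^1(\mu)\quad\text{as }t\to\infty.$$
In particular, $a$ and the imputer determine the law of $\widetilde X_J$ given $V$.

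The proof is in Appendix B.1.

### 3.2 Self-consistent conformal prediction

Let $G$ be the statistic on which coverage is to be conditioned, either $G=M$ or $G=\widetilde X_J$. The second choice includes the mask, and it is all of $\widetilde X$ when every covariate can be missing. Write $s_m(x_o,v)$ for the score of the record with mask $m$, observed entries $x_o$ and anchor $v$.

**Algorithm 1 (Self-consistent CP).** *Input:* weights $a$, imputer, calibration anchors $V^1,\dots,V^n$, and a test point $\widetilde X$ with mask $m$.

1. For each required $v$, let $q$ be the $L^1$ limit in Theorem 1. If there is no limit, use the pointwise lower limit. Set $\ell_m=a_mI_mq$.
2. Draw $U\sim\mathrm{Unif}[0,1]$. For a candidate $y$, put $V^{n+1}=(X_{J^c},y)$ and
$$\chi_y(z)=\mathbf 1\{z>s(\widetilde X,y)\}+U\,\mathbf 1\{z=s(\widetilde X,y)\}.$$
3. Let $\lambda=\mu_o$ if $G=M$, and $\lambda=\delta_{X_o}$ if $G=\widetilde X_J$. Compute
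$$\hat p(y)=\frac{\sum_{i=1}^{n+1}\int\ell_m(x_o\mid V^i)\,\chi_y\big(s_m(x_o,V^i)\big)\,\lambda(dx_o)}{\sum_{i=1}^{n+1}\int\ell_m(x_o\mid V^i)\,\lambda(dx_o)},\tag{2}$$
with $\hat p(y)=1$ if this is undefined.
4. Return $\hat C_\alpha=\{y:\hat p(y)>\alpha\}$.

Our benchmark is the oracle set $C^*=\{y:\int\chi_y\,dP_{S\mid G}>\alpha\}$, which uses the true conditional law of the score. For a value $g$ of $G$, define
$$w=\frac{dP_{V\mid G=g}}{dP_V},\qquad H(v)=P(Y\notin C^*\mid G=g,V=v),\qquad \kappa(g)=\int w^2\,dP_V .$$

A *tilt* of $P$ is a law $P^h\propto h(V)P$, with $h$ bounded away from $0$ and $\infty$. Since $V$ is a function of each $\hat Z_{\mathrm{obs}(m)}$, a tilt leaves $a$ unchanged. We call a prediction rule *exact* if its coverage given $G$ equals $1-\alpha$ under every tilt. Such a rule may use all the calibration data and any randomization.

**Theorem 2.** Under Assumptions 1 and 2, for either choice of $G$, every $n$ and almost every $g$:

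**(a)** $P(Y\in\hat C_\alpha\mid G=g)=1-\alpha$.

**(b)** With $V^1,\dots,V^{n+1}$ i.i.d. from $P_V$,
$$P(Y\in\hat C_\alpha\triangle C^*\mid G=g)=\Delta_n(g):=\mathbb E\left|\frac1{n+1}\sum_{i=1}^{n+1}w(V^i)\big(H(V^i)-\alpha\big)\right|\le\sqrt{\frac{\kappa(g)}{n+1}} .$$
If $G=M$ and the mechanism is MCAR, then $\Delta_n(m)\le\sqrt{\alpha(1-\alpha)/(n+1)}$.

**(c)** Every exact rule $C$ satisfies $P(Y\in C\triangle C^*\mid G=g)\ge\Delta_n(g)$.

**(d)** Suppose that $Y$ is real with a positive density $p(y\mid\widetilde X)$, and take $s=1/p$. Then $\hat C_\alpha$ has the smallest expected length given $G=g$ among all exact rules.

The proof is in Appendix B.2. For $G=M$, the versions of $\hat C^W$ and $\hat C^{AR}$ with randomized ties are exact, since a tilt changes $\omega_m$ only by a constant factor. Parts (c) and (d) therefore apply to them. Part (d) also applies to the original sets, which contain the randomized ones.

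The usual effective sample size of $\hat C^W$ is $n/\int\omega_m^2\,dQ_m$. In (b), the integral is replaced by $\kappa(m)$, which is no larger by Jensen's inequality and does not involve the imputer. Since $C^*$ does not depend on the calibration set, $\Delta_n$ also bounds the mean absolute error of the coverage conditional on that set.

For classification with $V=Y$, we have $\mathbb E\kappa(G)=\sum_y\mathbb E[P(y\mid G)^2]/P(y)\le|\mathcal Y|$. Coverage given all of $\widetilde X$ is then exact, and the average distance to the oracle is at most $\sqrt{|\mathcal Y|/(n+1)}$ in every dimension. Appendix A.3 shows that one cannot usefully condition on continuous always-observed covariates as well.

### 3.3 Likelihood ratios known up to constants

The set $\hat C^W$ needs each $\omega_m$ only up to a factor. The same knowledge of the ratios suffices for the stronger conditioning. Suppose we are given functions $b_m\propto\omega_m$ with values in $[0,1]$, a scaling that Lemma 1 permits. Then
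$$a_m=\theta_mb_m,\qquad \theta_m=\pi_m/e_m,\qquad e_m=\mathbb E\,b_m(\hat Z_{\mathrm{obs}(m)}).$$

Let $\hat\pi_m$ and $\hat e_m$ be the corresponding calibration averages. Fix $\delta\in(0,\alpha)$ and put $\zeta=\sqrt{\log(4N/\delta)/(2n)}$. Let $\Theta$ consist of all vectors $(\pi'_m/e'_m)_m$ with $\pi'_m,e'_m>0$, $|\pi'_m-\hat\pi_m|\le\zeta$ and $|e'_m-\hat e_m|\le\zeta$. Using the device of Berger and Boos (1994), let $\hat C^\cup$ be the union over $\theta'\in\Theta$ of the outputs of Algorithm 1 with weights $(\theta'_mb_m)$, level $\alpha-\delta$ and a common $U$.

**Theorem 3.** Under Assumptions 1 and 2, for either choice of $G$ and every $n\ge1$,
$$P(Y\in\hat C^\cup\mid G)\ge1-\alpha\quad\text{a.s.}$$
Suppose also that (B1) holds with $B$ and $r$ independent of $v$. Put $c=B^{-4r}$ and $\varepsilon=6\zeta/\min_m\min(\pi_m,e_m)$. If $\varepsilon\le c/(4r)$, then
$$P(Y\in\hat C^\cup\triangle C^*\mid G)\le\Delta_n(G)+2\delta+10r\varepsilon/c\quad\text{a.s.}$$

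The proof is in Appendix B.3. The procedure does not use $B$ or $r$. With $\delta=\alpha/(2n)$, the extra distance is $O(\sqrt{\log n/n})$ for a fixed law, without any smoothness assumption.

### 3.4 Impact of weight estimation on conditional coverage

Let $\hat a_m\in[0,1]$ be estimates fitted on the training set, with error
$$\eta=\sum_m\mathbb E\,|\hat a_m-a_m|(\hat Z_{\mathrm{obs}(m)}).$$
We replace step 1 of the algorithm by $t$ clipped iterations,
$$f_0=\nu,\qquad f_{j+1}=\min(T^{\hat a}f_j,\,B^2\nu),\qquad \hat\ell_m\propto\hat a_mI_mf_t .$$
For each $v$, the family $(\hat\ell_m)_m$ is normalized to total mass one. If it vanishes, any fixed density is used.

**Proposition 1.** Suppose Assumption 1 and (B1) hold, with $B$ known and $B,r$ independent of $v$. Put $c=B^{-4r}$. Then the resulting set $\hat C$ satisfies
$$\mathbb E\big|P(Y\in\hat C\mid G)-(1-\alpha)\big|\le2B^4(1+t\,\Gamma_t)\,\eta+B^2(1-c)^{\lfloor t/r\rfloor},$$
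where $\Gamma_t=N^t$ in general, and $\Gamma_t=B^2$ if $k_m=\nu/I_m\nu$ for all $m$.

The proof is in Appendix B.4. With $t$ a suitable multiple of $\log(1/\eta)$, the bound is of order a positive power of $\eta$. For joint-model imputers it is $O(\eta\log(1/\eta))$. Thus the average error of a mask classifier controls coverage given the incomplete covariates.

## 4 Comparison on a synthetic model

We compare the methods analytically in a Gaussian linear model with equicorrelated covariates. Let $Y,\xi_1,\dots,\xi_d$ be independent standard normal variables with density $\phi$, and let $X_j=Y+\sigma\xi_j$. Each covariate is missing independently with probability $1/2$.

The imputer fills each missing entry independently with $Y+\sigma\xi'$, where $\xi'$ has density $\phi(z)(1+\beta\,\mathrm{sgn}\,z)$ and $0<\beta<1$. Its only error is a bias in the sign of the residual, and it satisfies (B2).

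**Proposition 2.** Condition on $M=m$, and let $d_m=|\mathrm{obs}(m)|$. For every score:

**(a)** $\hat C^W\supseteq[Y,\infty)$ with probability at least $1-\sqrt{\alpha n/(1-\alpha)}\,e^{-\beta^2d_m/32}$.

**(b)** $\hat C^{AR}=\mathbb R$ with probability at least $1-ne^{-\beta d_m/2}$.

**(c)** For $G=M$, we have $\Delta_n(m)\le\sqrt{\alpha(1-\alpha)/(n+1)}$. The set $\hat C_\alpha$ is a.s. bounded if $n+1>1/\alpha$ and $s(\tilde x,y)\to\infty$ as $|y|\to\infty$.

**(d)** The ratios $(\omega_m)$ determine $(\pi_m)$ in this model, so $\hat C_\alpha$ needs no separate knowledge of the mask probabilities.

The proof is in Appendix B.5. A typical mask has $d_m\approx d/2$. For any fixed bias $\beta$, both earlier methods therefore need exponentially many calibration points to return bounded sets, while the requirement of Algorithm 1 does not grow with $d$.

## 5 Conclusion and future works

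The ratios used for mask-conditional calibration identify the law of the incomplete covariates given the anchor. Using this fact removes the effect of imputation error, gives the best exact rule at every sample size, and extends validity from the mask to the incomplete covariates. It also shows how strong the assumption of known ratios is, which explains why the distribution-free impossibility results do not apply.

Two questions remain. First, $T$ sums over masks and integrates over $\mathcal X_J$, and we do not claim a polynomial-time implementation. Second, the constants in Theorem 3 and Proposition 1 can be exponential in $d$, so our dimension-free bounds are proved only for known $a$.

## References

- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Ceylan, C. and Gutmann, M. U. (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.
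- Fan, J., Park, J., Vo, T. P. T. and Brunel, N. (2025). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. arXiv:2512.14221.
- Fan, J., Park, J., Vo, T. P. T. and Brunel, N. (2026). Beyond imputation: mask-adaptive conformal prediction via tree embeddings on general missing data mechanisms. arXiv:2611.01724.
- Faulkenberry, G. D. (1973). A method of obtaining prediction intervals. *JASA* 68.
- Gutmann, M. and Hyvärinen, A. (2010). Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. *AISTATS*.
- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *JRSS B* 87.
- Kong, J., Liu, Y. and Yang, G. (2025). Fair conformal prediction for incomplete covariate data. arXiv:2504.12582.
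- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
- Li, Z. (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.
- Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *UAI*.
- Pournaderi, M. (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *JASA* 82.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
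- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Zaffran, M., Dieuleveut, A., Josse, J. and Romano, Y. (2023). Conformal prediction with missing values. *ICML*.
- Zaffran, M., Josse, J., Romano, Y. and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

# Supplementary Materials

## A Discussion of the assumptions

### A.1 Sufficient conditions

Suppose that the mask $\bar m$ with $\mathrm{mis}(\bar m)=J$ has positive probability given $V$. With $r=1$ and $\nu=k_{\bar m}>0$, condition (B1) says only that $q/\nu$ is bounded.

For example, let $(X,Y)$ be nondegenerate Gaussian. Impute $\bar m$ from a Student law and the other masks by nondegenerate linear Gaussian models. Whatever the mechanism, $\ell_m$ is at most the Gaussian density of $X_o$ given $V$. Each $\ell_mk_m$ with $m\ne\bar m$ is therefore bounded by a Gaussian density, and (B1) holds.

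If $\mathcal X_J$ is finite, (B1) holds with uniform $\nu$ whenever $\ell_mk_m>0$ for a family of masks whose missing sets cover $J$.

In (B2), the patterns are connected if $\ell_m>0$ a.e. for such a family. Indeed, by Fubini's theorem, a function that is a.e. free of each coordinate is a.e. constant.

### A.2 Sharpness of (B2)

Connectedness is necessary for uniqueness. If a function $u$ violates it, we may take $u$ bounded and positive. Then $T(uq)=uq$, which gives a second fixed density after normalization.

The integrability condition cannot be weakened to $\int\ell_m^p(I_m\nu)^{1-p}d\mu_o<\infty$ for any $p\in(1,2)$. Let $Y$ be constant and $d=2$. Exactly one covariate is missing, chosen by a fair coin. Choose $\varrho\in(0,1)$ and $\sigma$ with
$$1-1/p<\sigma^2<\varrho/(1+\varrho).$$
Let $\nu$ be centered Gaussian with variances $\sigma^2$ and correlation $\varrho$. If the observed coordinate $Z$ has density $\phi$, the left inequality gives the weakened condition.

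Let $Z'$ be the imputed coordinate and $\psi$ its density. Both weights equal $\phi/(\phi+\psi)$. Moreover $Z\mid Z'\sim\mathcal N(c_1Z',c_2^2)$, where the right inequality gives
$$c_1=\frac{\varrho}{\varrho^2+\sigma^2(1-\varrho^2)}>1 .$$
Put $u(z)=2\Phi\big(z\sqrt{c_1^2-1}/c_2\big)$, with $\Phi$ the standard normal distribution function. The identity $\mathbb E\Phi(x+b\xi)=\Phi(x/\sqrt{1+b^2})$, for standard normal $\xi$, gives $\mathbb E[u(Z)\mid Z']=u(Z')$.

Replacing $\phi$ by the probability density $u\phi\le2\phi$ thus replaces $\psi$ by $u\psi$. The two laws have the same weights, and both are connected and satisfy the weakened condition.

### A.3 Always-observed covariates

We adapt the argument of Vovk (2012) and Lei and Wasserman (2014). Suppose that $X_{J^c}$ is nonatomic and that a rule $C$ has coverage at least $1-\alpha$ given $\widetilde X$ under every tilt. Put $\Xi=\mathbf 1\{Y\notin C\}-\alpha$ and $V^{n+1}=V$. For all measurable $E$,
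$$\mathbb E\Big[\Xi\,\mathbf 1_E(\widetilde X)\prod_{i\le n+1}h(V^i)\Big]\le0 .$$
By dominated convergence, this extends to $h=1-\mathbf 1_F(x_{J^c})\mathbf 1_{D^c}(y)$. Intersecting $E$ with $\{x_{J^c}\in F\}$ and dropping the $n$ calibration factors gives
$$\mathbb E[\Xi\,\mathbf 1_E(\widetilde X)\mathbf 1_F(X_{J^c})\mathbf 1_D(Y)]\le n\,P(X_{J^c}\in F)^2 .$$
Sum over a partition into sets $F$ of arbitrarily small probability. This yields $P(Y\notin C\mid\widetilde X,Y)\le\alpha$. If $Y$ has a positive conditional density on $\mathbb R$, the expected length of $C$ is therefore infinite.

## B Proofs

Write $E_mu=I_m(\nu u)/I_m\nu$ for conditional expectation given $x_o$ under $\nu$, and $\nu(u)=\int u\nu\,d\mu$. Inequalities between functions hold a.e., and suprema and infima are essential.

The limit in Algorithm 1 has a jointly measurable version. Take the pointwise lower limit along $(t_i)$, where $t_i\ge i$ is the first index from which all normalized iterates are within $2^{-i}$ of each other in $L^1$.

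### B.1 Proof of Theorem 1

**Case (B1).** We have $\nu/B\le q\le B\nu$. Define
$$Ru=\frac{T(qu)}q=\sum_m\frac{\ell_mk_m}{q}\,\frac{I_m(qu)}{I_mq}.$$
This operator is positive and $R1=1$. For $u\ge0$ and $m=m^l$, the first factor is at least $B^{-2}$ and the second is at least $B^{-2}E_mu$. Also $E_{m^1}\cdots E_{m^r}u=\nu(u)$, because the missing sets cover $J$ and either $r=1$ or $\nu$ is a product. We obtain the Doeblin bound
$$R^ru\ge c\,\nu(u)\quad\text{for }u\ge0,\qquad c=B^{-4r}.\tag{3}$$

Let $qu$ be any fixed probability density. Then $Ru=u$. Applying (3) to $u-\inf u$ and taking the infimum gives $\nu(u-\inf u)=0$, so $u=1$. Convergence is the case $\varepsilon=0$ of the next lemma.

**Lemma 2.** Assume (B1), and let $e^{-\varepsilon}a\le a'\le e^\varepsilon a$ with $0\le\varepsilon\le c/(4r)$. Put $u_t=(T^{a'})^t\nu/q$ and $\rho_t=\sup u_t/\inf u_t$. The $t$th normalized iterate lies between $q/\rho_t$ and $q\rho_t$, and $\limsup_t\rho_t\le e^{4r\varepsilon/c}$. If $\varepsilon=0$, then $\rho_t-1\le B^2(1-c)^{\lfloor t/r\rfloor}$.

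*Proof.* The normalized iterate is $qu_t/\int qu_t\,d\mu$, which gives the first claim. For bounded $u$ with $\inf u>0$, apply (3) to $u-\inf u$ and to $\sup u-u$:
$$c\,\nu(u)+(1-c)\inf u\le R^ru\le c\,\nu(u)+(1-c)\sup u .$$
The ratio of the upper to the lower bound is nonincreasing in $\nu(u)$, and $\nu(u)\ge\inf u$. The ratio is therefore at most $c+(1-c)\sup u/\inf u$. Since $e^{-\varepsilon}Ru_t\le u_{t+1}\le e^\varepsilon Ru_t$,
$$\rho_0\le B^2,\qquad\rho_{t+1}\le e^{2\varepsilon}\rho_t,\qquad\rho_{t+r}\le e^{2r\varepsilon}\big(c+(1-c)\rho_t\big).$$
This proves the claim for $\varepsilon=0$. In general $e^{2r\varepsilon}(1-c)<1$, and so
$$\limsup_t\rho_t\le\frac{c}{e^{-2r\varepsilon}-1+c}\le\frac1{1-2r\varepsilon/c}\le e^{4r\varepsilon/c}.\qquad∎$$

**Case (B2).** Here $T(\nu u)=\nu\,Au$, where $A=\sum_ma_mE_m$. Each $a_m$ is a function of $x_o$ with values in $[0,1]$. Hence $A$ is bounded, self-adjoint and positive semidefinite on $L^2(\nu)$. The function $f=q/\nu=\sum_m\ell_m/I_m\nu$ belongs to $L^2(\nu)$ and satisfies $Af=f$.

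Let $D_m=\{\ell_m>0\}=\{a_m>0\}$. Membership in $D_m$ depends only on $x_o$, and $\{f>0\}=\bigcup_mD_m$. On $D_m$, the Cauchy–Schwarz inequality gives $(E_mu)^2\le E_mf\cdot E_m(u^2/f)$. As in Schur's test, it follows that
$$\langle u,Au\rangle=\sum_m\nu\big(a_m(E_mu)^2\big)\le\int_{f>0}\frac{Af}{f}\,u^2\,\nu\,d\mu\le\|u\|^2 .$$
Thus the spectrum of $A$ lies in $[0,1]$.

If $Au=u$, both inequalities are equalities. Then $u=0$ on $\{f=0\}$, and on each $D_m$ the ratio $u/f$ is a function of $x_o$. By connectedness, $u$ is a multiple of $f$. The spectral theorem now gives $A^t1\to f/\|f\|^2$ in $L^2(\nu)$, and hence in $L^1(\nu)$. This proves convergence.

Finally, let $\nu u$ be any fixed probability density, with $u$ not necessarily square integrable. Since $u=Au$, it vanishes on $\{f=0\}$. For $L>0$, the function $u_L=\min(u,Lf)$ lies in $L^2(\nu)$ and satisfies $Au_L\le u_L$. Self-adjointness gives $\langle f,u_L-Au_L\rangle=0$, so $Au_L=u_L$. Hence $u_L$ is a multiple of $f$. Letting $L\to\infty$ gives $u=f$. ∎

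### B.2 Proof of Theorem 2

By Theorem 1, the algorithm uses a version of the true densities $\ell_m$. We evaluate it at $y=Y$, so that $V^{n+1}=V$. Let $\mathcal B$ be generated by $G$ and the symmetric functions of $(V^1,\dots,V^{n+1})$.

**(a)** Given $G=g$, the anchors have density $w(v^{n+1})$ with respect to $P_V^{n+1}$. Given also the anchors, $S$ has law $P_{S\mid g,V^{n+1}}$. For bounded symmetric $\Psi$ and Borel $D$, averaging over the position of the test point gives
$$\mathbb E[\Psi\,\mathbf 1_D(S)\mid G=g]=\int\Psi\,\frac1{n+1}\sum_iw(v^i)\,P_{S\mid g,v^i}(D)\;dP_V^{n+1}.\tag{4}$$
The conditional law of $S$ given $\mathcal B$ is therefore
$$\hat F=\frac{\sum_iw(V^i)P_{S\mid g,V^i}}{\sum_iw(V^i)} .$$
By Bayes' formula, $w(v)\propto\int\ell_m(x_o\mid v)\lambda(dx_o)$. So (2) reads $\hat p(Y)=\hat F((S,\infty))+U\hat F(\{S\})$. This is a randomized probability integral transform, and it is uniform on $[0,1]$ given $\mathcal B$.

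**(b)** For any law $F$, the map $(z,u)\mapsto F((z,\infty))+uF(\{z\})$ is nonincreasing in the lexicographic order of $(z,-u)$. Given $\mathcal B$, the events $\{Y\notin\hat C_\alpha\}$ and $\{Y\notin C^*\}$ are thus upper sets for the same total order, so they are nested. Consequently,
$$P(Y\in\hat C_\alpha\triangle C^*\mid\mathcal B)=\big|P(Y\notin C^*\mid\mathcal B)-\alpha\big|=\frac{\big|\sum_iw(V^i)(H(V^i)-\alpha)\big|}{\sum_iw(V^i)} .\tag{5}$$
Integrating by (4) with $D=\mathbb R$ gives $\Delta_n(g)$.

Under $P_V$, the variable $w(H-\alpha)$ has mean zero and second moment at most $\kappa(g)$. The Cauchy–Schwarz inequality gives the stated bound. Under MCAR with $G=M$, we have $w=1$. Since $H\in[0,1]$ has mean $\alpha$, its variance is at most $\alpha(1-\alpha)$.

**(c)** Let $C$ be exact, and put $\Xi=(\mathbf 1\{Y\notin C\}-\alpha)\mathbf 1\{G\in E\}$ for a measurable $E$. Exactness gives $\mathbb E[\Xi\prod_{i\le n+1}h(V^i)]=0$ for every tilt.

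Take $h=1+\sum_{j\le n+1}z_j\mathbf 1_{F_j}$ with $z_j\ge0$. The coefficient of $z_1\cdots z_{n+1}$ must vanish. Hence the finite signed measure
$$D\mapsto\mathbb E\Big[\Xi\sum_{\tau}\mathbf 1_D(V^{\tau(1)},\dots,V^{\tau(n+1)})\Big],$$
where $\tau$ ranges over permutations, vanishes on rectangles and is therefore zero. Taking $D$ symmetric and varying $E$ shows that
$$P(Y\notin C\mid\mathcal B)=\alpha.\tag{6}$$
It follows that $P(Y\in C\triangle C^*\mid\mathcal B)\ge|P(Y\notin C^*\mid\mathcal B)-\alpha|$. Comparing with (5) and integrating proves (c).

**(d)** When $s=1/p$, the expected length of any rule given $G$ is $\mathbb E[S\,\mathbf 1\{Y\in C\}\mid G]$. Let $s_0$ be the $(1-\alpha)$-quantile of $\hat F$, which is finite and $\mathcal B$-measurable. The set $\hat C_\alpha$ contains $Y$ if $S<s_0$ and excludes it if $S>s_0$. Hence
$$\big(\mathbf 1\{Y\in C\}-\mathbf 1\{Y\in\hat C_\alpha\}\big)(S-s_0)\ge0 .$$
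Take expectations given $\mathcal B$. By (6), the term in $s_0$ vanishes, so $\mathbb E[S\mathbf 1\{Y\in C\}\mid\mathcal B]\ge\mathbb E[S\mathbf 1\{Y\in\hat C_\alpha\}\mid\mathcal B]$. Taking expectations given $G$ proves (d). ∎

### B.3 Proof of Theorem 3

The event $\{Y\in\hat C^\cup\}$ is a projection of a Borel set, so it is measurable in the completed probability space.

Let $\Omega$ be the event that all $2N$ calibration averages are within $\zeta$ of their means. It is independent of $G$, and Hoeffding's inequality gives $P(\Omega)\ge1-\delta$. On $\Omega$ we have $\theta\in\Theta$, so $\hat C^\cup\supseteq\hat C_{\alpha-\delta}$. Theorem 2(a) proves the first claim.

For the second claim, work on $\Omega$. For every $\theta'\in\Theta$, both $\pi'_m/\pi_m$ and $e'_m/e_m$ lie in $[1-\varepsilon/3,1+\varepsilon/3]$. Since $\varepsilon\le1/4$, this implies $|\log(\theta'_m/\theta_m)|\le\varepsilon$. By Lemma 2, the densities computed from $\theta'$ satisfy
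$$e^{-5r\varepsilon/c}\ell_m\le\ell'_m\le e^{5r\varepsilon/c}\ell_m .$$
One null set serves for all $\theta'$ in this range. Indeed, each unnormalized iterate is a polynomial in $\theta'$, so the bounds on the iterates extend from rational $\theta'$ by continuity.

By (2), all the corresponding p-values at $Y$ are a.s. at most $e^{10r\varepsilon/c}\hat p(Y)$. On $\Omega$, the event $Y\in\hat C^\cup\triangle\hat C_\alpha$ therefore implies
$$(\alpha-\delta)e^{-10r\varepsilon/c}<\hat p(Y)\le\alpha .$$
Since $\hat p(Y)$ is uniform given $G$, this has conditional probability at most $\delta+10r\varepsilon/c$. Adding $P(\Omega^c)\le\delta$ and applying Theorem 2(b) completes the proof. ∎

### B.4 Proof of Proposition 1

We first check that $\|T^j\|_{L^1\to L^1}\le\Gamma_t$ for $j\le t$. In general $\|T\|\le N$, since $a_m\le1$. For a joint-model imputer, the symmetry of $A$ gives $\int(q/\nu)\,T^ju\,d\mu=\int(q/\nu)\,u\,d\mu$ for $u\ge0$. As $q/\nu\in[1/B,B]$, we get $\|T^j\|\le B^2$.

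Fix $v$ and put $\eta(v)=\sum_m\int|\hat a_m-a_m|\,I_mq\,d\mu_o$, so that $\mathbb E\eta(V)=\eta$. The true iterates $f_j^\circ=T^j\nu$ satisfy $q/B\le f_j^\circ\le Bq\le B^2\nu$. Clipping thus cannot increase the error, and
$$|f_{j+1}-f^\circ_{j+1}|\le T|f_j-f^\circ_j|+\gamma_j,\qquad\gamma_j=\sum_mk_m|\hat a_m-a_m|\,I_mf_j .$$
Since $f_j\le B^3q$, we have $\|\gamma_j\|_1\le B^3\eta(v)$. Unrolling the recursion gives
$$\sum_m\|\hat a_mI_mf_t-a_mI_mf^\circ_t\|_1\le\|\gamma_t\|_1+\sum_{j<t}\|T^{t-j}\gamma_j\|_1\le B^3(1+t\,\Gamma_t)\,\eta(v).$$

The family $(a_mI_mf_t^\circ)_m$ has mass at least $1/B$. Normalizing both families therefore multiplies this bound by at most $2B$. By Lemma 2, the normalized family $(a_mI_mf_t^\circ)_m$ is within $\rho_t-1$ of $(\ell_m)_m$ in $L^1$. Hence $\mathbb E\sum_m\|\hat\ell_m(\cdot\mid V)-\ell_m(\cdot\mid V)\|_1$ is at most the right side of the proposition.

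The rule uses the calibration data only through the anchors. By the proof of Theorem 2(a), its coverage given $G$ would equal $1-\alpha$ if the test point had law $P_V\otimes\hat\ell$. For any function $u$ with $|u|\le1$, the variable $(\mathbf 1\{Y\in\hat C\}-1+\alpha)\,u(G)$ thus has mean zero under that test law. It is bounded by 1, so its mean under $P$ is at most the $L^1$ distance just bounded. Take $u$ to be the sign of the conditional coverage error. ∎

### B.5 Proof of Proposition 2

After imputation, the standardized residuals are independent of $Y$ and i.i.d. with density $\phi(z)(1+\frac\beta2\mathrm{sgn}\,z)$, where $\mathrm{sgn}\,0=1$. Hence
$$\omega_m(x_o,y)=\prod_{j\in\mathrm{obs}(m)}\Big(1+\tfrac\beta2\,\mathrm{sgn}(x_j-y)\Big)^{-1},$$
which is nondecreasing in $y$.

**(a)** The set $\hat C^W$ contains $y$ whenever $(1-\alpha)\,\omega_m(X_o,y)>\alpha\sum_i\omega_m^i$. If this holds at $Y$, it holds on $[Y,\infty)$. Since $\mathbb E\omega_m^i=1$, Markov's inequality and $\min(1,z)\le\sqrt z$ bound the probability that it fails at $Y$ by $\sqrt{\alpha n/(1-\alpha)}\,\mathbb E_{P_m}\omega_m^{-1/2}$. Finally,
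$$\mathbb E_{P_m}\omega_m^{-1/2}=\left(\frac{\sqrt{1+\beta/2}+\sqrt{1-\beta/2}}2\right)^{d_m}\le\Big(1-\frac{\beta^2}{32}\Big)^{d_m}.$$

**(b)** Each point is kept with probability $1/K\le(1-\beta/2)^{d_m}$. If none is kept, the set is $\mathbb R$. A union bound gives the claim.

**(c)** The bound on $\Delta_n$ is Theorem 2(b). Here (B2) holds at every $y$, and (2) gives
$$\hat p(y)\le\frac1{n+1}\Big(1+\sum_{i\le n}P_{S\mid m,V^i}\big([s(\widetilde X,y),\infty)\big)\Big).$$
As $|y|\to\infty$, the right side tends to $1/(n+1)<\alpha$.

**(d)** Consider any law with the same ratios under this imputer. Let $\pi'$ be its mask probabilities and $Q'$ its imputed law. The $2^d$ functions $\omega_m$ form a tensor-product basis for the functions of the residual signs $z\in\{\pm1\}^d$. The identities $\mathbb E_{Q'}\omega_m=1$ therefore determine the law of the signs under $Q'$, which must be $2^{-d}\prod_j(1+\beta z_j/2)$.

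Reweighting by $\omega_m$ shows that the observed signs are uniform given each mask. Imputing again gives
$$\prod_j\big(1+\tfrac\beta2z_j\big)=\sum_m\pi'_m\prod_{j\in\mathrm{mis}(m)}(1+\beta z_j).$$
The products on the right are linearly independent, so $\pi'_m=2^{-d}$ for every $m$. ∎
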